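# TAME MONOTONE FLOWS NEED NOT BE SEMISMOOTH

Claude

*Autonomous unpublished manuscript*

**Abstract** A continuous monotone vector field generates a nonexpansive flow. If the field is semialgebraic, every implicit Euler approximation of this flow is semismooth. We prove that the flow itself can fail to be semismooth on a set of positive measure. There is a Hölder continuous, semialgebraic, monotone field on $\mathbf R^5$ whose time-one map is given, on an open set, by a multiple of the distance from one coordinate to a fat Cantor set. This follows from a realization theorem for infinite compositions of semialgebraic maps that approach the identity at a geometric rate, under explicit Lipschitz bounds. As an application, we obtain regular scalar shooting equations for one such field on $\mathbf R^7$ on which any method that learns the equation only through local queries converges, almost surely, at best linearly.

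**Key words** Semismoothness, semialgebraic mapping, monotone operator, nonexpansive flow, nonsmooth Newton method, shooting method, conservative field.

## 1 Introduction

The Newton method for a locally Lipschitz equation $F(x)=0$ converges superlinearly near a regular solution at which $F$ is semismooth [17]. Regularity means that every matrix in the Clarke Jacobian is invertible. Semismoothness at $x$, a notion going back to [14], means that $F$ has directional derivatives at $x$ and that

$$F'(x+d;d)-F'(x;d)=o(\|d\|)\tag{1.1}$$

as $x+d$ tends to $x$ through points of differentiability. Lipschitz continuity alone does not suffice [12]. Bolte, Daniilidis and Lewis [5] showed that it does suffice for tame mappings, and in particular for semialgebraic ones. Their theorem also gives more recent superlinear methods, such as that of [11], their wide scope.

Boundary value problems lead to equations that are usually not semialgebraic, even when their data are. Let $S_t$ denote the flow of

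$$\dot w=-A(w),\qquad w\in\mathbf R^N .\tag{1.2}$$

A shooting method solves an equation relating $w(0)$ and $S_1(w(0))$, so the mapping that needs to be semismooth is $S_1$. If $A$ is semialgebraic and locally Lipschitz, this follows from [5] and a theorem of Pang and Stewart [16]. Such flows also obey the chain rule used in nonsmooth automatic differentiation [13].

The other classical condition under which (1.2) is well posed is monotonicity of $A$. The flow is then nonexpansive. It is the limit of the implicit Euler maps $(I+\frac tnA)^{-n}$, and for semialgebraic $A$ each of these is semismooth by [5]. It is natural to ask whether the limit is semismooth too, at least almost everywhere. We show that it need not be, and that changing the numerical method does not restore superlinear convergence.

Our main result (Theorem 3.4) provides a monotone semialgebraic field on $\mathbf R^5$, Hölder continuous with exponent $1/3$, such that on a nonempty open subset of $\mathbf R^4\times\mathbf R$

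$$S_1(v,x)=\big(0,\ \gamma\operatorname{dist}(x,\mathcal C)\big).$$

Here $\gamma>0$ and $\mathcal C$ is a Cantor set of positive measure. Semismoothness fails on a set of positive measure in $\mathbf R^5$. The chain rule of [7] and the Sard property of [6], both valid for Lipschitz semialgebraic functions, fail as well.

This is a special case of Theorem 3.3, which realizes the infinite composition of any family satisfying Definition 2.1 as a time-one map, on a bounded set and up to a constant factor. A second application (Theorem 4.2) gives a family of strongly increasing scalar shooting functions, all coming from one field on $\mathbf R^7$. Any method that learns the function only through its germs at the points queried converges at best linearly, for almost every member of the family.

The closest negative result we know is due to Brokate and Christof [10]. It concerns the directional differentiability of polyhedral sweeping processes with respect to an input function, which need not be tame. Here the equation is autonomous, single-valued and semialgebraic, and only the initial point varies.

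Several ingredients are borrowed. Performing infinitely many steps in finite time is familiar from hybrid systems [2], where the flows need not be Lipschitz. We interpolate each step by the half-turn motion of Alexander [1], also used in [4], and we extend the resulting field with the definable Kirszbraun theorem [3]. The distance to a fat Cantor set is a standard pathological example (see [8]). Our contribution is to carry out all the steps within one autonomous field that is semialgebraic, continuous and monotone.

We do not settle the case where $A$ is the gradient of a convex function. Our construction uses a spiralling trajectory, and recent work on non-oscillation [18] suggests that this mechanism is unavailable for gradients.

## 2 Preliminaries

**Notation** We identify $\mathbf C^m$ with $\mathbf R^{2m}$ and use the real scalar product $\langle\cdot,\cdot\rangle$ and its norm. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. A set $G\subset\mathbf R^N\times\mathbf R^N$ is *monotone* if $\langle v-\tilde v,w-\tilde w\rangle\ge0$ for all $(w,v),(\tilde w,\tilde v)\in G$. Operators are identified with their graphs.

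We shall use the following known results.

**Semialgebraic Kirszbraun theorem** [3] *Every semialgebraic nonexpansive map from a subset of $\mathbf R^N$ to $\mathbf R^N$ has a semialgebraic nonexpansive extension to $\mathbf R^N$.*

**Monotone operators** [9, 15]

(a) *A set $G$ is monotone if and only if $\{(w+v,w-v):(w,v)\in G\}$ is the graph of a nonexpansive map. It is maximal monotone if and only if, in addition, this map is defined everywhere.*

(b) *The sum of a maximal monotone operator and a continuous monotone map on $\mathbf R^N$ is maximal monotone. A maximal monotone operator whose inverse is bounded on bounded sets is surjective.*

(c) *If $A:\mathbf R^N\to\mathbf R^N$ is continuous and monotone, then (1.2) has a unique solution on $[0,\infty)$ for each initial point, and the maps $S_t$ are nonexpansive.*

We now describe the iterations to be realized.

**Definition 2.1.** A family of maps $T_a:\mathbf R^m\to\mathbf R^m$, $a\in(0,1]$, is *admissible* if $(a,x)\mapsto T_a(x)$ is semialgebraic and there is a constant $C$ such that, for all $a,\tilde a\in(0,1]$, all $x,\tilde x\in\mathbf R^m$ and all $\mu,\tilde\mu>0$:

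(i) $\|T_a(x)-T_a(\tilde x)\|\le(1+Ca)\|x-\tilde x\|$;

(ii) $\|T_a(x)-x\|\le Ca$ and $\|T_a(x)-T_{\tilde a}(x)\|\le C|a-\tilde a|$;

(iii) $\|\mu T_a(x/\mu)-\tilde\mu T_a(x/\tilde\mu)\|\le Ca|\mu-\tilde\mu|$.

For $\lambda\in(0,1)$, its *infinite composition with ratio $\lambda$* is

$$\Phi=\lim_{j\to\infty}T_{\lambda^j}\circ\cdots\circ T_\lambda\circ T_1 .$$

By (ii), this limit exists and is uniform.

**Example 2.2.** Call a function $\phi:\mathbf R\to\mathbf R$ a *ramp* if it is continuous, has finitely many affine pieces, and is constant near $+\infty$ and near $-\infty$. Suppose that each coordinate of $T_a(x)-x$ is a finite sum of terms

$$\alpha_0(a)\prod_{i=1}^m\phi_i\big(x_i/\alpha_i(a)\big),$$

where the $\phi_i$ are ramps and each $\alpha_i(a)$ is one of $a$, $a^2$, $a+a^2$. The functions $\phi_i(t)$, $t\phi_i'(t)$ and $a\alpha_i'(a)/\alpha_i(a)$ are bounded. Differentiating in $a$ and in $\mu$ therefore gives (ii) and (iii), so only (i) needs checking.

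## 3 Realization and non-semismoothness results

We first prescribe the field on a set of trajectories and then extend it. The next lemma identifies the inequality that the prescribed values should satisfy.

### 3.1 Hölder extension of monotone data

Set $B(v)=(v_1^3,\dots,v_N^3)$.

**Lemma 3.1.** *Let $G\subset\mathbf R^N\times\mathbf R^N$ be nonempty and semialgebraic. Assume that for some $c>0$*

$$\langle v-\tilde v,w-\tilde w\rangle\ge c\,\langle v-\tilde v,B(v)-B(\tilde v)\rangle\quad\text{for all }(w,v),(\tilde w,\tilde v)\in G.\tag{3.3}$$

*Then $G$ lies in the graph of a monotone semialgebraic map $A:\mathbf R^N\to\mathbf R^N$ that is Hölder continuous with exponent $1/3$.*

**Proof.** By (3.3), the set $\{(v,w-cB(v)):(w,v)\in G\}$ is monotone. By (a) and the semialgebraic Kirszbraun theorem, it lies in a semialgebraic maximal monotone operator $M$. Put $A=(M+cB)^{-1}$. This operator is semialgebraic and contains $G$. Any two points of its graph satisfy (3.3), and hence

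$$\langle v-\tilde v,w-\tilde w\rangle\ge\frac c4\sum_i(v_i-\tilde v_i)^4\ge\frac c{4N}\|v-\tilde v\|^4 .$$

Thus $A$ is monotone, single-valued and $1/3$-Hölder on its domain. By (b), this domain is $\mathbf R^N$. $\square$

### 3.2 A motion that performs infinitely many steps

Fix an admissible family, a ratio $\lambda$ and a closed ball $X\subset\mathbf R^m$. We work with points $(s,z,y)\in\mathbf R\times\mathbf C\times\mathbf C^m$. The variable $s$ counts down to zero according to $\dot s=-\sqrt s$. Meanwhile the clock $z$ spirals to the origin, and during each of its turns the variable $y$ undergoes a block of steps of the iteration.

**The clock.** For $\varphi\in[0,1]$ put

$$\sigma(\varphi)=1-\frac{2(1-\lambda)}{1+\lambda}\Big(\varphi-\frac{1-\lambda}2\varphi^2\Big),\qquad \nu=-\frac{\sigma}{\sigma'} .$$

Then $\sigma'<0$, $\sigma(0)=1$, $\sigma(1)=\lambda$ and $\nu(0)=\nu(1)$.

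Choose a $1$-periodic $C^2$ immersion $e:\mathbf R\to\mathbf C$ that is injective modulo $1$ and semialgebraic on $[0,1]$. A periodic cubic spline sufficiently $C^1$-close to $\exp(2\pi i\varphi)$ will do. The quantity $|e(\varphi)-e(\tilde\varphi)|$ is comparable to the distance between $\varphi$ and $\tilde\varphi$ in $\mathbf R/\mathbf Z$. With $E=\nu e'$, we can therefore fix an integer $p\ge2$ such that

$$|E(\varphi)-E(\tilde\varphi)|\le(p-2)\,|e(\varphi)-e(\tilde\varphi)|\qquad\text{on }[0,1].$$

We set $k=p+3$.

**The half turn.** Let $\psi:\mathbf R\to[0,1]$ be nonincreasing, semialgebraic and $C^2$, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Define

$$\zeta=\frac{(\psi+i(1-\psi))^2}{\psi^2+(1-\psi)^2}=\exp(i\theta),\qquad 0\le\theta\le\pi .$$

The function $\theta$ is $C^2$ and nondecreasing, and both $\zeta$ and $\theta'$ are semialgebraic. A nonnegative $C^2$ function $f$ on $\mathbf R$ satisfies $f'^2\le2f\sup|f''|$. Applying this to $\theta$ and to $\pi-\theta$ gives

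$$0\le\theta'\le C\sqrt{\sin\theta}.\tag{3.4}$$

**The damping.** For a positive integer $K$, to be chosen below, and for $s\in[0,3]$, put

$$\mu(s)=\Big(1+\int_0^st^2(2-t)_+^2\,dt\Big)^K,\qquad \kappa(s)=\sqrt s\,\frac{\mu'(s)}{\mu(s)} .$$

The function $\sqrt\kappa$ is Lipschitz, and $\mu$ is constant on $[2,3]$. On $(0,1]$, the ratio $\kappa(s)/(Ks^{5/2})$ lies between two positive absolute constants.

From now on, $C_0$ denotes constants independent of $K$, while $C$ and $c$ denote positive constants that may depend on $K$.

**The blocks.** For $a\in(0,1]$ and a number $\mu$ in the range of $\mu(\cdot)$, put

$$R_{a,\mu}(x)=\mu\,\big(T_{\lambda^{k-1}a^k}\circ\cdots\circ T_{\lambda a^k}\circ T_{a^k}\big)(x/\mu).$$

Thus $R_{\lambda^j,1}$ performs steps $jk,\dots,jk+k-1$ of the iteration. Write $\bar a=\max(a,\tilde a)$. Applying Definition 2.1 to one factor at a time, we obtain

$$\begin{aligned}\|R_{a,\mu}(x)-x\|&\le Ca^k,\\ \|R_{a,\mu}(x)-R_{\tilde a,\tilde\mu}(\tilde x)\|&\le(1+C_0a^k)\|x-\tilde x\|+C\bar a^{k-1}|a-\tilde a|+C\bar a^k|\mu-\tilde\mu| .\end{aligned}\tag{3.5}$$

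**The states.** A *state* is a point $(s,z,y)$ together with a velocity $(\dot s,\dot z,\dot y)$, where always $\dot s=-\sqrt s$. There are three kinds.

*Running states* have parameters $a\in(0,1]$, $\varphi\in[0,1]$ and $\xi\in X$. Put

$$s=a\sigma(\varphi),\quad x=\mu(s)\xi,\quad D=\tfrac12\big(x-R_{a,\mu(s)}(x)\big),\quad g=\frac{\nu(\varphi)\theta'(\varphi)}{\sqrt s},\quad Y=ig\zeta(\varphi)D,$$

and define

$$z=s^pe(\varphi),\qquad \dot z=-s^{p-1/2}\big(pe(\varphi)-E(\varphi)\big),$$

$$y=x-D+\zeta(\varphi)D,\qquad \dot y=-\kappa(s)y+Y .$$

These velocities are the time derivatives obtained by keeping $a$ and $\xi$ fixed, since then $\dot\varphi=\nu/\sqrt s$ and $D/\mu(s)$ is constant.

*Entry states* have parameters $s\in[1,3]$, $\xi\in X$, and vectors $\omega_1\in\mathbf C$, $\omega_2\in\mathbf R^m$ of norm at most $1$. Put $r=(s-2)_+$ and

$$z_0(s)=e(0)+\tfrac12\big(1-(2-s)_+^2\big)\big(pe(0)-E(0)\big),$$

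and define

$$z=z_0(s)+r^2\omega_1,\qquad \dot z=-\sqrt s\,\big(z_0'(s)+2r\omega_1\big),$$

$$y=\mu(s)\xi+ir^2\omega_2,\qquad \dot y=-\kappa(s)\operatorname{Re}y-2i\sqrt s\,r\omega_2 .$$

These are the time derivatives with $\xi,\omega_1,\omega_2$ fixed. At $s=1$ an entry state coincides with the running state $(a,\varphi,\xi)=(1,0,\xi)$.

*Rest states* have $s=0$, $z=0$, $y\in X$ and zero velocity.

Given $\varepsilon_1,\varepsilon_2>0$, let $G$ consist of the pairs

$$w=(s,\varepsilon_1z,\varepsilon_2y),\qquad v=-(\dot s,\varepsilon_1\dot z,\varepsilon_2\dot y)$$

arising from all states. This is a bounded semialgebraic set.

**Proposition 3.2.** *One can choose $K,\varepsilon_1,\varepsilon_2$ so that $G$ satisfies (3.3).*

**Proof.** Take two states and mark the second with a tilde. Assume $\tilde s\le s$, and write $\Delta f=f-\tilde f$ and $|f|_\Sigma=\|f\|+\|\tilde f\|$. The left-hand side of (3.3) is

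$$\mathcal D=-\Delta\dot s\,\Delta s-\varepsilon_1^2\langle\Delta\dot z,\Delta z\rangle-\varepsilon_2^2\langle\Delta\dot y,\Delta y\rangle .$$

Since $(t^3-\tilde t^3)(t-\tilde t)\le(|t|+|\tilde t|)^2(t-\tilde t)^2$, it suffices to prove

$$|\dot n|_\Sigma^2\,\|\Delta\dot n\|^2\le C\mathcal D\qquad\text{for }n=s,\ z,\ \operatorname{Re}y,\ \operatorname{Im}y.\tag{3.6}$$

The constant in (3.6) may depend on $\varepsilon_1,\varepsilon_2$. The case $s=0$ is trivial, so assume $s>0$.

Two estimates hold for all pairs. First,

$$-\Delta\dot s\,\Delta s=(\sqrt s+\sqrt{\tilde s})(\Delta\dot s)^2\ge\tfrac14(\Delta s)^2.\tag{3.7}$$

Second, put $\bar\kappa=\max(\kappa,\tilde\kappa)$. Since $y$ is bounded and $\sqrt\kappa$ is Lipschitz, we have $\Delta(\kappa y)=\bar\kappa\Delta y+O(\sqrt{\bar\kappa}\,\Delta s)$. Hence

$$\langle\Delta(\kappa y),\Delta y\rangle\ge\tfrac12\bar\kappa\|\Delta y\|^2-C(\Delta s)^2,\qquad \|\Delta(\kappa y)\|\le\bar\kappa\|\Delta y\|+C\Delta s.\tag{3.8}$$

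The same holds with $\operatorname{Re}y$ in place of $y$.

In Steps 1–3 we assume $s\le1$. We assign the phase $\varphi=0$ to rest states and put

$$h=\frac{\Delta s}s+|\Delta e| .$$

*Step 1: the clock.* We have

$$\Delta z=s^p\Delta e+O(s^{p-1}\Delta s),\qquad -\Delta\dot z=s^{p-1/2}(p\Delta e-\Delta E)+O(s^{p-3/2}\Delta s).$$

The choice of $p$ gives $\langle p\Delta e-\Delta E,\Delta e\rangle\ge2|\Delta e|^2$. By Young's inequality and $p\geq 2$,

$$-\langle\Delta\dot z,\Delta z\rangle\ge s^{2p-1/2}\big(|\Delta e|^2-C(\Delta s/s)^2\big)\ge\tfrac12s^{2p}h^2-C(\Delta s)^2.\tag{3.9}$$

*Step 2: the half turn.* Fix $h_0\in(0,1/2]$ so small that $|\Delta e|<h_0$ forces the two phases to be at distance less than $1/3$ in $\mathbf R/\mathbf Z$. Call the pair *close* if $h<h_0$ and at least one phase lies in $[1/3,2/3]$.

Note that $a\le s/\lambda$, $\|D\|\le Cs^k$ and $g\le C_0s^{-1/2}$, so $\|Y\|\le Cs^{k-1}$. If the pair is not close, then either $h\ge h_0$ or $Y=\tilde Y=0$. In both cases

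$$\|\Delta Y\|\le Cs^{k-1}h,\tag{3.10}$$

and we put $\Theta=0$.

Suppose now that the pair is close. Then $\tilde s\ge s/2$, $|\Delta\varphi|\le Ch$, $|\Delta a|\le Csh$ and $|\Delta\mu|\le Ch$. Put

$$d=\Delta D,\quad b=\Delta x-d,\quad q=\langle b,d\rangle,\quad u=b+\zeta d,\quad \Theta=g\,|q|\sin\theta .$$

The vectors $b$ and $d$ are real, so

$$\|u\|^2=\|b\|^2+\|d\|^2+2q\cos\theta=\|b+d\|^2-2(1-\cos\theta)q.\tag{3.11}$$

In particular $\|d\|\le\|u\|+\sqrt{2|q|}$. Moreover,

$$\begin{aligned}\Delta y&=u+(\Delta\zeta)\tilde D=u+O\big(s^k(\theta'h+h^2)\big),\\ \Delta Y&=ig\zeta d+i\Delta(g\zeta)\tilde D=ig\zeta d+O(s^{k-1}h).\end{aligned}\tag{3.12}$$

The principal term of $\langle\Delta Y,\Delta y\rangle$ is

$$\langle ig\zeta d,u\rangle=-gq\sin\theta\le-\Theta+2gq_- .$$

To bound $q_-$, observe that $b+d=\Delta x$ and $b-d=R_{a,\mu}(x)-R_{\tilde a,\tilde\mu}(\tilde x)$. By (3.5),

$$\|b-d\|\le(1+C_0s^k)\|b+d\|+Cs^kh .$$

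If $q<0$, then (3.11) gives $\|b+d\|\le\|u\|$. Since $-4q=\|b-d\|^2-\|b+d\|^2$, we conclude that

$$q_-\le C_0s^k\|u\|^2+Cs^kh\|u\|+Cs^{2k}h^2 .$$

It remains to bound the term caused by the difference of phases. We use $\|d\|\le\|u\|+\sqrt{2|q|}$ and (3.4) on the part involving $\theta'h$, and $\|d\|\le Cs^k$ on the part involving $h^2$. This gives

$$\begin{aligned}g\|d\|\,\|\Delta y-u\|&\le Cs^{k-1}h\|u\|+C\sqrt g\,s^kh\sqrt\Theta+Cs^{2k-1}h^2\\&\le\tfrac12\Theta+Cs^{k-1}h\|u\|+Cs^{2k-1}h^2 .\end{aligned}$$

Collecting terms and using $\|u\|\le\|\Delta y\|+Cs^kh$, we get

$$\langle\Delta Y,\Delta y\rangle\le-\tfrac12\Theta+C_0s^{k-1}\|\Delta y\|^2+Cs^{k-1}h\|\Delta y\|+Cs^{2k-1}h^2 .$$

By (3.10), this also holds for pairs that are not close. Now $k-1=p+2\ge4$, and $Cs^{p+2}h\|\Delta y\|\le s^4\|\Delta y\|^2+C^2s^{2p}h^2$. Therefore

$$\langle\Delta Y,\Delta y\rangle\le-\tfrac12\Theta+C_0s^4\|\Delta y\|^2+Cs^{2p}h^2 .$$

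Since $C_0$ does not depend on $K$, we may now fix $K$ so that $\kappa(s)\ge4C_0s^4$ on $(0,1]$. Together with (3.8), this yields

$$-\langle\Delta\dot y,\Delta y\rangle\ge\tfrac14\kappa\|\Delta y\|^2+\tfrac12\Theta-Cs^{2p}h^2-C(\Delta s)^2.\tag{3.13}$$

*Step 3: proof of (3.6) for $s\le1$.* Take $\varepsilon_1$ sufficiently small, and then $\varepsilon_2$ sufficiently small in terms of $\varepsilon_1$. Combining (3.7), (3.9) and (3.13) gives

$$\mathcal D\ge c\big(-\Delta\dot s\,\Delta s+s^{2p}h^2+\kappa\|\Delta y\|^2+\Theta\big).\tag{3.14}$$

For $n=s$, (3.6) now follows from (3.7). For $n=z$, it follows from $|\dot z|_\Sigma|\Delta\dot z|\le Cs^{2p-1}h\le Cs^ph$.

For $y$, note that $\bar\kappa\le C\kappa$ and $|\dot y|_\Sigma\le C\kappa$. If the pair is not close, then (3.8), (3.10) and (3.14) give $\|\Delta\dot y\|\le C\sqrt{\mathcal D}$, which suffices. If it is close, then by (3.12)

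$$\Delta\dot y=ig\zeta d+O(\sqrt{\mathcal D}),\qquad \kappa g\|u\|\le C\sqrt\kappa\,\|u\|\le C\sqrt{\mathcal D}.$$

The real part of $ig\zeta d$ has norm $g\|\operatorname{Im}u\|\le g\|u\|$. This proves (3.6) for $\operatorname{Re}y$.

The imaginary part has norm at most $g\|u\|+g\sqrt{2|q|}$, and the first summand is treated in the same way. For the second, we have $\operatorname{Im}\dot y=(g\cos\theta-\kappa\sin\theta)D$. By (3.4) and $|\Delta\varphi|\le Ch$,

$$|\operatorname{Im}\dot y|_\Sigma\le Cs^{k-1}\big(\sqrt{\sin\theta}+h\big).$$

As $q$ is bounded, it follows that

$$|\operatorname{Im}\dot y|_\Sigma\;g\sqrt{|q|}\le Cs^{k-1}\sqrt{g\Theta}+Cs^{k-2}h\le C\sqrt{\mathcal D}.$$

*Step 4: the case $s>1$.* Fix a small $\delta>0$. If $\Delta s\ge\delta$, then (3.6) holds for small $\varepsilon_1,\varepsilon_2$, by (3.7) and the boundedness of the states.

Let $\Delta s<\delta$. If the second state is a running state, then $\sigma(\tilde\varphi)\ge\tilde s\ge1-\Delta s$. Hence $\tilde\varphi\le C\Delta s<1/3$, provided $\delta$ is small. Both states therefore satisfy $\operatorname{Re}\dot y=-\kappa\operatorname{Re}y$, and (3.8) controls this component.

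Now let $n$ be $z$ or $\operatorname{Im}y$. If $\tilde s\le2$, then $r\le\Delta s$, and the formulas for the states give

$$\|\Delta n\|+\|\Delta\dot n\|\le C\Delta s .$$

If $\tilde s>2$, then up to an additive constant $n=r^2\omega$, where $\omega$ is $\omega_1$ or $\omega_2$. Thus $\Delta n=r^2\Delta\omega+O(r\Delta s)$ and $-\Delta\dot n=2\sqrt s\,r\Delta\omega+O(\Delta s)$. It follows that

$$-\langle\Delta\dot n,\Delta n\rangle\ge r^3\|\Delta\omega\|^2-C(\Delta s)^2,\qquad |\dot n|_\Sigma\|\Delta\dot n\|\le C\big(r^2\|\Delta\omega\|+\Delta s\big).$$

In either case, (3.7) absorbs all the terms $C(\Delta s)^2$ when $\varepsilon_1,\varepsilon_2$ are small, and (3.6) follows. $\square$

### 3.3 The main results

**Theorem 3.3** (realization). *Let $\Phi$ be the infinite composition, with any ratio $\lambda\in(0,1)$, of an admissible family on $\mathbf R^m$. Let $Q\subset\mathbf R^m$ be bounded. Then there exist a monotone, semialgebraic, $1/3$-Hölder map $A:\mathbf R^{2m+3}\to\mathbf R^{2m+3}$, a nonempty open set $V\subset\mathbf R^{m+3}$ and $\gamma>0$ such that the flow of (1.2) satisfies*

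$$S_1(v,x)=(0,\gamma\,\Phi(x))\qquad\text{for all }(v,x)\in V\times Q .$$

**Proof.** Choose the ball $X$ to contain $Q$ and all iterates of its points. Proposition 3.2 and Lemma 3.1 give a field $A$ whose graph contains $G$.

Start from an entry state with $2<s<3$, $|\omega_1|<1$, $\|\omega_2\|<1$ and $\xi\in Q$. Let $s$ decrease according to $\dot s=-\sqrt s$, so that it reaches $0$ before time $4$. Keep $\xi,\omega_1,\omega_2$ fixed until $s=1$. Then follow the running states with $a=1$ and the same $\xi$.

The running states with parameters $(a,1,\xi)$ and $(\lambda a,0,R_{a,1}(\xi))$ coincide. The curve therefore continues through $a=\lambda,\lambda^2,\dots$, performing $k$ steps of the iteration during each turn. Since $\mu(0)=1$, it converges to the rest state $(0,0,\Phi(\xi))$ as $s\downarrow0$. Extend it by this constant value.

In the coordinates $w$, this Lipschitz curve solves (1.2) outside a countable set of times. As $A$ is continuous, it is the solution. Hence

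$$S_4(w)=(0,0,\varepsilon_2\Phi(\xi)).$$

Order the coordinates so that $\varepsilon_2\operatorname{Re}y$ comes last. Its initial value is $\beta\xi$, where $\beta=\varepsilon_2\mu(2)$. The other initial coordinates range over an open set that does not depend on $\xi$. Replacing $A(w)$ by $4A(\beta w)/\beta$ proves the theorem, with $\gamma=1/\mu(2)$. $\square$

**Theorem 3.4.** *There exist a monotone, semialgebraic, $1/3$-Hölder field $A$ on $\mathbf R^5$, a nonempty open set $V\subset\mathbf R^4$, a constant $\gamma>0$ and a Cantor set $\mathcal C\subset(0,4)$ of measure $2$ such that*

$$S_1(v,x)=\big(0,\gamma\operatorname{dist}(x,\mathcal C)\big)\qquad\text{on }U=V\times(0,4).$$

*Consequently:*

(i) *$S_1$ is semismooth at no point of $V\times\mathcal C$, a set of positive measure in $\mathbf R^5$.*

(ii) *There is no matrix-valued function $H$ on $U$ such that, for every $w\in U$,*

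$$S_1(\tilde w)-S_1(w)-H(\tilde w)(\tilde w-w)=o(\|\tilde w-w\|)\quad\text{as }\tilde w\to w .$$

(iii) *The last coordinate $f$ of $S_1$ admits no conservative field in the sense of [7].*

(iv) *The Clarke critical values of $(v,x)\mapsto x+f(v,x)/\gamma$ form a set of positive measure.*

**Proof.** Let $\phi$ be the ramp equal to $-1$ on $(-\infty,0]$, to $2t-1$ on $[0,1]$ and to $1$ on $[1,\infty)$. With $\alpha=a+a^2$, put $T_a(x)=x-\alpha\,\phi(x/\alpha)$. This map has slopes $\pm1$, so the family is admissible by Example 2.2. For $x\ge0$ we have $T_a(x)=|x-\alpha|$.

Take $\lambda=1/2$. Starting from $x_0\ge0$, the iteration reads

$$x_{j+1}=|x_j-\alpha_j|,\qquad \alpha_j=2^{-j}+4^{-j}.$$

Let $\mathcal C_j$ be the set of all sums $\sum_{i\ge j}\pm\alpha_i$. The tails satisfy

$$\tau_j:=\sum_{i>j}\alpha_i=2^{-j}+\tfrac13 4^{-j}<\alpha_j .$$

Thus $\mathcal C_0$ is a Cantor set whose $j$th generation consists of $2^{j+1}$ disjoint intervals of length $2\tau_j$. Its measure is $4$. Let $\mathcal C$ be its positive half, which lies in $[2/3,10/3]$.

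Each $\mathcal C_j$ is symmetric, and its positive half is $\alpha_j+\mathcal C_{j+1}$. Therefore

$$\operatorname{dist}(x_j,\mathcal C_j)=\operatorname{dist}(x_j-\alpha_j,\mathcal C_{j+1})=\operatorname{dist}(x_{j+1},\mathcal C_{j+1}).$$

The sets $\mathcal C_j$ shrink to $\{0\}$, so $\Phi(x_0)=\operatorname{dist}(x_0,\mathcal C)$. Theorem 3.3 with $Q=(0,4)$ gives the formula for $S_1$.

(i) Each $x\in\mathcal C$ is the limit of a sequence of gaps of $\mathcal C$ lying on one side of it. In every gap, $\Phi$ takes both slopes $1$ and $-1$. This is incompatible with (1.1).

(ii) Fix $v\in V$, and let $\gamma\chi(x)$ be the last diagonal entry of $H(v,x)$. The hypothesis implies that $\chi(\tilde x)\to\Phi'(x)$ as $\tilde x\to x$, $\tilde x\neq x$, at every point $x$ where $\Phi$ is differentiable. Hence every gap contains points where $\chi>1/2$. At a density point of $\mathcal C$ we have $\Phi'=0$, yet gaps accumulate there. This is a contradiction.

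(iii) By [7], if $f$ admits a conservative field, then its Clarke subdifferential $\partial^\circ f$ is one. This means that along each absolutely continuous curve, at almost every time, all elements of $\partial^\circ f$ satisfy the chain rule. But $\partial^\circ f=\{0\}\times[-\gamma,\gamma]$ on $V\times\mathcal C$. The condition therefore fails along $x\mapsto(v,x)$ for every $x\in\mathcal C$.

(iv) On $V\times\mathcal C$ this function equals $x$, and its Clarke subdifferential is $\{0\}\times[0,2]$. Every point of $\mathcal C$ is thus a critical value. $\square$

**Remark 3.5.** If one only asks for failure at a single point, any Hölder exponent below $1$ is possible. Fix an integer $p\ge2$. On the cylinder $Z=[-1,1]\times\{y\in\mathbf C:|y|\le1\}$, put

$$\rho=(s^{2p}+|y|^2)^{1/(2p)},\qquad \omega=\frac{|y|^2}{\rho^{2p}},\qquad A(s,y)=\Big(L(s-1),\ \frac{(\omega-i)y}\rho\Big),$$

with second component $0$ at the origin. That component has size $O(|y|^{1-1/p})$ and gradient $O(|y|^{-1/p})$. Hence $A$ is Hölder with exponent $1-1/p$.

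In the polar frame, the symmetric part of its $y$-Jacobian has diagonal entries $(3-(2+1/p)\omega)\,\omega/\rho$ and $\omega/\rho$, and off-diagonal entries of modulus $\omega/(2p\rho)$. Its least eigenvalue is thus at least $\omega/(4\rho)$. The $s$-derivative of the second component is $O(|y|/\rho^2)=O(\sqrt{\omega/\rho})$. So $A$ is monotone on $Z$ for large $L$, and $Z$ is forward invariant.

Start from $(-1/2,r)$ with $r>0$ small. The quantity $\log|y|$ decreases at rate $\omega/\rho$. As long as $|y|\ge r/2$, this rate is at most $r^2(s^{2p}+r^2/4)^{-1-1/(2p)}$, whose integral over $s\in\mathbf R$ does not depend on $r$. Since $\dot s\ge L/2$ for $s\le1/2$, the total decrease up to time $1$ is $O(1/L)+O(r^2)$. Thus $|y(1)|\ge r/2$ for large $L$.

On the other hand, $s$ crosses $0$, so the angle $\int_0^1dt/\rho$ swept by $y$ tends to $+\infty$ as $r\downarrow0$. This angle is continuous in $r$, and so $y(1)/r$ has no limit. The time-one map is therefore not directionally differentiable at $(-1/2,0)$.

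## 4 An illustration: shooting equations with no superlinear method

Failure of semismoothness removes the usual guarantee for the Newton method, but some other method might still converge superlinearly. We now rule this out for methods that learn the equation by querying it.

A *local method* for an equation $F(x)=0$ on $(-2,2)$ is a rule that chooses $x_1$, and then chooses each $x_{k+1}\in(-2,2)$ from the germs of $F$ at $x_1,\dots,x_k$. Every query counts as one step. This includes Newton, secant and higher-order methods, with arbitrary memory and safeguards.

Give $\Omega=\{-1,1\}^{\mathbf N}$ the uniform product probability. For $\omega\in\Omega$ put

$$\ell_j=16^{-j},\qquad \eta_\omega=\sum_{j\ge0}\omega_j4^{-j},\qquad x_\omega^*=\sum_{j\ge0}\omega_j\ell_j,\qquad c_j=\sum_{i\le j}\omega_i\ell_i,\quad c_{-1}=0 .$$

The intervals $I_j=(c_j-\ell_j/2,\,c_j+\ell_j/2)$ decrease to $\{x^*_\omega\}$. Different strings $(\omega_0,\dots,\omega_j)$ give disjoint intervals $I_j$. For $x\ne x_\omega^*$, let $n(x)$ be the least $j$ such that $x\notin I_j$. Since $|x^*_\omega-c_j|\le\ell_j/15$, we have

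$$|x-x_\omega^*|\ge16^{-n(x)-1}.\tag{4.15}$$

**Lemma 4.1.** *There is an admissible family on $\mathbf R^2$ whose infinite composition $\Phi=(\Phi_1,\Phi_2)$ with ratio $1/4$ has the following properties. For each $\omega$, the function $F_\omega=\Phi_2(\eta_\omega,\cdot)$ vanishes at $x_\omega^*$ and has all its difference quotients in $[1/2,1]$. Its germ at a point $x\ne x^*_\omega$ depends only on $x$ and $\omega_0,\dots,\omega_{n(x)}$.*

**Proof.** For $\epsilon=\pm1$, define $f_\epsilon(t)=t-\epsilon$ when $|t-\epsilon|\le1/2$, and $f_\epsilon(t)=t-2\operatorname{sgn}t$ when $|t|\ge6$. Interpolate affinely on the two remaining intervals. The slopes are $1$, $7/9$ and $7/13$. For $|\epsilon|<1$, put $f_\epsilon=\frac{1+\epsilon}2f_1+\frac{1-\epsilon}2f_{-1}$.

Let $\phi(t)$ be the projection of $2t$ onto $[-1,1]$, and define

$$T_a(\eta,x)=\Big(\eta-a\,\phi(\eta/a),\ \ a^2f_{\phi(\eta/a)}(x/a^2)\Big).$$

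The Jacobian is triangular. Its diagonal entries have modulus at most $1$, and its off-diagonal entry is $O(a)$. By Example 2.2, the family is admissible.

Start from $\eta=\eta_\omega$. By induction, the first coordinate before step $j$ is $\sum_{i\ge j}\omega_i4^{-i}$, and $\phi$ takes the value $\omega_j$ at that step. So step $j$ acts on the second coordinate by $x\mapsto\ell_jf_{\omega_j}(x/\ell_j)$. If the initial value $x$ lies in $I_j$, its image after step $j$ is $x-c_j$. In particular $F_\omega(x_\omega^*)=0$.

Let $x\ne x^*_\omega$ and $n=n(x)$. For $\tilde x$ near $x$, the image after step $n$ is $\ell_nf_{\omega_n}((\tilde x-c_{n-1})/\ell_n)$. At $\tilde x=x$ its modulus is at least $\ell_n/2=8\ell_{n+1}$, so it exceeds $6\ell_{n+1}$ nearby. Each later step $j$ then reduces the modulus by $2\ell_j$, and leaves it at least $4\ell_j\ge6\ell_{j+1}$. Hence, near $x$,

$$F_\omega(\tilde x)=\ell_nf_{\omega_n}\Big(\frac{\tilde x-c_{n-1}}{\ell_n}\Big)-\frac{2\ell_n}{15}\operatorname{sgn}(x-c_n).$$

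This formula and the continuity of $F_\omega$ prove the remaining assertions. $\square$

**Theorem 4.2.** *There exist a monotone, semialgebraic, $1/3$-Hölder field $A$ on $\mathbf R^7$, a point $v\in\mathbf R^5$ and $\gamma>0$ with the following properties. For $\omega\in\Omega$, consider the boundary value problem*

$$\dot w=-A(w),\qquad w(0)=(v,\eta_\omega,x),\qquad w_7(1)=0,$$

*with unknown $x\in(-2,2)$ and shooting function $F_\omega(x)=w_7(1)/\gamma$.*

(i) *The problem has the unique solution $x^*_\omega$, and $\partial^\circ F_\omega\subset[1/2,1]$ on $(-2,2)$. In particular, the solution is regular.*

(ii) *For every local method, and for almost every $\omega$,*

$$\liminf_{k\to\infty}|x_k-x_\omega^*|^{1/k}\ge\frac1{256}.$$

*The method may depend on $A$ and $v$, but its only information about $\omega$ comes from its queries.*

**Proof.** Apply Theorem 3.3 to the family of Lemma 4.1, with $Q=(-2,2)^2$, and fix $v\in V$. This gives (i).

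For (ii), put $N_0=0$ and $N_k=1+\max_{i\le k}n(x_i)$, with $n(x^*_\omega)=\infty$. By Lemma 4.1 and induction on $k$, the event $\{N_k=N\}$ is determined by $\omega_0,\dots,\omega_{N-1}$. On this event, so are the points $x_1,\dots,x_{k+1}$. Conditionally on these digits, the remaining digits are independent and uniform.

For an integer $r\ge1$, the inequality $N_{k+1}>N_k+r$ requires $x_{k+1}\in I_{N_k+r-1}$. At most one choice of the next $r$ digits allows this. Therefore

$$\mathbf P\big(N_{k+1}-N_k>r\ \big|\ N_k,\ \omega_0,\dots,\omega_{N_k-1}\big)\le2^{-r}.$$

It follows that every $N_k$ is almost surely finite. The increments have conditional means at most $2$ and uniformly bounded second moments. The strong law for martingale differences gives $\limsup N_k/k\le2$ almost surely. Finally, $|x_k-x^*_\omega|\ge16^{-N_k}$ by (4.15), which proves (ii). $\square$

Bisection converges linearly on all these equations, so among local methods it is optimal up to the value of the ratio. For a regular Lipschitz equation that is itself semialgebraic, the Newton method converges locally with order strictly greater than one [5].
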